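\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.25cm,right=2.25cm,top=3cm]{geometry}
\usepackage{hyperref}

\newcommand\eps{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Ball{\mathcal{B}}
\newcommand\X{\mathcal{X}}
\newcommand\HH{\mathcal{H}}
\newcommand\RR{\mathcal{R}}
\newcommand\EE{\mathcal{E}}
\newcommand\Adj{\mathsf{A}}
\newcommand\dist{\operatorname{dist}}
\newcommand\Var{\operatorname{Var}}
\newcommand\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title[Instanton expansion for large systems]{Exponentially accurate importance sampling via instanton expansion for large systems of locally interacting diffusions}
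\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Low temperature free energies of diffusions can be estimated by importance sampling, with a control obtained by expanding the optimal one around the instanton. The variance of such estimators may be dominated by paths far from the instanton, and it tends to grow exponentially with the dimension. We address both problems for $d$ diffusions with additive noise of variance~$\eps$, interacting locally on a graph of polynomial growth, over a fixed time horizon. We assume one-sided Lipschitz bounds on the drift, Lipschitz bounds on the observable, analyticity near the instanton and quadratic growth of the action away from it, with constants independent of~$d$. The action need not be convex. We build a polynomial control from a closed system of ordinary differential equations along the instanton, and complete it with rare random shifts of the noise. The resulting continuous time estimator is unbiased, and never exceeds its mean by more than a factor $\exp(Cd\,e^{-c/\eps})$. Its relative variance is thus exponentially small up to dimensions that are exponentially large in~$1/\eps$. When $\log(2d/\eta)\le c/\eps$, a relative variance~$\eta$ is reached with a number of coefficients polynomial in $d$, $1/\eps$ and~$1/\eta$. The expansion also gives the free energy per coordinate with an exponentially small error in every dimension. Weakly coupled double wells are treated as an example.
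\end{abstract}

\maketitle

\section{Introduction}

We study the Monte Carlo computation of exponential expectations $\E[e^{f(X_T)/\eps}]$ and of the associated free energies, where $X$ is a diffusion in~$\R^d$ at a small temperature~$\eps$. These expectations are carried by rare trajectories, close to a most likely path called the instanton~\cite{FW}. Importance sampling adds a control to the drift so that these trajectories become typical. One control gives zero variance, but it solves a Hamilton--Jacobi--Bellman (HJB) equation in $d$ variables. Ferr\'e and Grafke~\cite{FG} proposed to replace it by its Taylor expansion around the instanton, whose coefficients are computed once and for all from ordinary differential equations. Their motivation was high dimension. They left open the control of the error and the question of whether the variance is really reduced.

There are two obstacles to such a result. The first is that a Taylor expansion is local, while the variance is not: paths that are negligible in the mean can dominate the second moment~\cite{GW}. The established remedies use global information, either a subsolution of the HJB equation~\cite{DW} or a new optimization from the current state of each sample. The latter gives a relative error that vanishes with~$\eps$ under regularity assumptions~\cite{VW}, and a formal analysis shows that symmetrization lowers the relative variance from order~$\eps$ to order~$\eps^2$~\cite{LLM}. More recently, algebraic small noise rates were obtained for several instanton-based samplers in~\cite{LRSS}, and extreme weights were handled by localization in~\cite{WKT}.

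The second obstacle is the dimension. When the observable is a sum over the $d$ components of a system, the errors made on the components add up in the logarithm of the weight. The required number of samples is then typically exponential in~$d$~\cite{BBL,CD}. Lowering the temperature helps, but with a polynomial control of fixed degree it only delays the problem until $d$ is a power of~$1/\eps$, as we show in Section~\ref{sec:lower}. The dimension is also limited to a power of the large parameter in the high dimensional rare event asymptotics of~\cite{KK}, which do not assume local interactions. Methods that exploit locality, such as block particle filters~\cite{RvH}, avoid the collapse of the weights at the price of a bias.

Our main result overcomes both obstacles for locally interacting systems, up to dimensions that are exponentially large in~$1/\eps$. We assume that the coefficients satisfy Lipschitz-type bounds and are analytic near the instanton, and that the action grows quadratically away from its minimizer, all uniformly in~$d$. In fixed dimension, the last condition only means that the minimizer is unique and nondegenerate. We construct an unbiased estimator~$Y$ such that, for small~$\eps$,
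\[
0\le Y\le \exp\big(Cd\,e^{-c/\eps}\big)\,\E[Y]\qquad\text{almost surely},
\]
with $c$ and $C$ independent of~$d$. The construction uses the instanton and a closed system of differential equations along it. It needs no subsolution and no optimization during sampling. When $\eps\log(2d)$ is small, a bounded relative variance is obtained with a control having polynomially many coefficients in~$d$ and~$1/\eps$. Since the weights are bounded, the method also yields exact samples of the tilted path measure. To our knowledge, an exponentially small relative variance is new for instanton-based sampling even when $d=1$.

A second outcome concerns the free energy itself. Under the same assumptions, the constant term of the expansion gives the free energy per coordinate up to $\mathrm{O}(e^{-c/\eps})$, with no restriction on~$d$. In particular, the first order formula of~\cite{FG} holds uniformly in the size of the system.

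Several ideas in the proof come from elsewhere. The polynomial ansatz is that of~\cite{FG}, and power series solutions of HJB equations go back to Al'brekht~\cite{Al}. Truncating an expansion around a classical path at an order proportional to the large parameter was used by Hagedorn and Joye~\cite{HJ} in quantum dynamics. Semiclassical expansions in high dimension, based on analytic estimates in the supremum norm, were developed by Sj\"ostrand and Helffer~\cite{Sj,HS}. Norms adapted to local interactions are familiar from Hamiltonian perturbation theory~\cite{BFG}, and the spatial decay of the Riccati matrix is obtained by the argument of Combes and Thomas~\cite{CT}. Paths far from the instanton are treated by a Peierls-type argument, as in the low temperature theory of continuous spins~\cite{DZ}. We turn this argument into a part of the sampler, where it plays the role of a defensive mixture~\cite{He}.

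Section~\ref{sec:setting} describes the model and the assumptions. Section~\ref{sec:main} constructs the control (Section~\ref{sec:expansion}) and the estimator (Section~\ref{sec:defects}), and states the main results (Section~\ref{sec:results}). Section~\ref{sec:applications} checks the assumptions on examples and gives a lower bound for polynomial controls. Limitations are discussed in Section~\ref{sec:discussion}, and the proofs are in the appendices.

\section{Interacting diffusions and low temperature limit}
\label{sec:setting}

We first introduce the systems under study, and then recall the tilting formula and the instanton in the form needed below.

\subsection{Free energy of a locally interacting system}
\label{sec:model}

Fix $T>0$ and $x_0\in\R^d$. Let $B$ be a $d$-dimensional Brownian motion, and let
\begin{equation}
\label{eq:X}
dX_t=b(X_t)\,dt+\sqrt\eps\,dB_t,\qquad X_0=x_0 .
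\end{equation}
We wish to compute
\begin{equation}
\label{eq:A}
A_\eps=\E\big[e^{f(X_T)/\eps}\big],\qquad Z_\eps=\eps\log A_\eps .
\end{equation}
The \emph{tilted path measure}~$\PP^*$ is the law of~$X$ reweighted by $e^{f(X_T)/\eps}/A_\eps$.

The coordinates are indexed by the vertices of a connected graph, with graph distance~$\dist$ and closed balls~$\Ball(i,n)$. We write $|x|$ and $|x|_\infty$ for the Euclidean and supremum norms of a vector, and $\|w\|_\infty$ for the supremum over $[0,T]$ of the modulus of a scalar path.

\begin{assumption}[Local interactions]
\label{as:local}
There are $p,L\ge1$ such that $|\Ball(i,n)|\le(1+n)^p$ for all vertices~$i$ and integers $n\ge 0$, and the following holds. The observable is a sum $f=\sum_if_i$. The functions $b_i$ and~$f_i$ are~$C^1$ and depend only on the coordinates in~$\Ball(i,1)$. On~$\R^d$,
\[
\partial_ib_i\le L,\qquad |\partial_jb_i|\le L\quad(j\ne i),\qquad |\partial_jf_i|\le L .
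\]
\end{assumption}

Boxes and tori of~$\mathbb Z^k$ satisfy the growth condition with $p=2k$. The drift need not be a gradient, and the one-sided bound on $\partial_ib_i$ allows confining terms such as~$-x_i^3$. Under this assumption, \eqref{eq:X} is well posed and $A_\eps$ is finite (Lemma~\ref{lem:first}).

\subsection{Tilting on path space}

Let $g(t,x)$ be of class $C^{1,2}$. The associated tilted process and Girsanov weight are
\begin{equation}
\label{eq:tilted}
d\widetilde X_t=\big(b(\widetilde X_t)+\nabla g(t,\widetilde X_t)\big)dt+\sqrt\eps\,dB_t,
\qquad
\alpha=\partial_tg+b\cdot\nabla g+\frac12|\nabla g|^2+\frac\eps2\Delta g,
\end{equation}
with $\widetilde X_0=x_0$. A polynomial control may cause explosion, so we stop the process. Let $O$ be a bounded, relatively open subset of $[0,T]\times\R^d$ containing~$(0,x_0)$. Let $\tau$ be the first time at which $(t,\widetilde X_t)\notin O$, with $\tau=\infty$ if there is none, and set
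\begin{equation}
\label{eq:Y0}
Y_0=\one_{\{\tau>T\}}\exp\left(\frac1\eps\Big[g(0,x_0)+f(\widetilde X_T)-g(T,\widetilde X_T)+\int_0^T\alpha(t,\widetilde X_t)\,dt\Big]\right).
\end{equation}
Apply Girsanov's theorem to the bounded control $\one_{\{t<\tau\}}\nabla g$, and eliminate the stochastic integral with It\^o's formula for $g(t,\widetilde X_t)$, as in~\cite[Appendix~A]{FG}. This gives, for every measurable $\Psi\ge0$,
\begin{equation}
\label{eq:girsanov}
\E\big[Y_0\Psi(\widetilde X)\big]=\E\big[e^{f(X_T)/\eps}\,\Psi(X)\,;\ (t,X_t)\in O\text{ for all }t\le T\big].
\end{equation}
The optimal control corresponds to $\alpha=0$ and $g(T,\cdot)=f$, which is the HJB equation.

\subsection{Action and instanton}

For a continuous path~$w$ with $w_0=0$, let $\X(w)$ be the solution of $x_t=x_0+\int_0^tb(x_s)\,ds+w_t$, and let $F(w)=f(\X(w)_T)$. Thus $X=\X(\sqrt\eps B)$. Let $H$ be the Cameron--Martin space, with scalar product $\langle a,a'\rangle=\int_0^T\dot a\cdot\dot a'\,dt$ and norm~$|\cdot|_H$, so that $|a|_H^2=\sum_i|a_i|_H^2$. The action is
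\[
S(a)=\frac12|a|_H^2-F(a),\qquad a\in H .
\]

\begin{assumption}[Quadratic growth]
\label{as:growth}
There are $h\in H$ and $\kappa>0$ such that $S(h+a)\ge S(h)+\kappa|a|_H^2$ for all $a\in H$.
\end{assumption}

Since $h$ is a critical point, the instanton $\phi=\X(h)$ and its momentum $\theta=\dot h$ solve
\begin{equation}
\label{eq:instanton}
\dot\phi_t=b(\phi_t)+\theta_t,\quad\phi_0=x_0,\qquad\qquad
\dot\theta_t=-\nabla b(\phi_t)^{\mathrm T}\theta_t,\quad\theta_T=\nabla f(\phi_T).
\end{equation}
The zero temperature free energy is $Z^0=-S(h)$.

\begin{assumption}[Analyticity near the instanton]
\label{as:analytic}
For each $t\in[0,T]$, the functions~$b_i$ extend holomorphically to $\{z\in\mathbb C^d:|z-\phi_t|_\infty<1/L\}$, and all their first derivatives are bounded by~$L$ there. The same holds for the functions~$f_i$ at $t=T$.
\end{assumption}

In fixed dimension, and given the other two assumptions, Assumption~\ref{as:growth} says exactly that the global minimizer of~$S$ is unique and nondegenerate (Lemma~\ref{lem:fixed}). It allows other solutions of~\eqref{eq:instanton}, other local minima of the action, and shocks in the noiseless HJB equation.

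\emph{Throughout, a constant is a positive number that depends only on $p$, $L$, $\kappa$ and~$T$.} In particular it does not depend on $d$, $\eps$, or the order~$M$ introduced below. The constants $c$ and~$C$ may change from line to line.

\section{Low temperature approximation in large dimension}
\label{sec:main}

We first approximate the optimal control in a tube around the instanton, and then account for the paths that leave the tube. Assumptions~\ref{as:local}--\ref{as:analytic} hold throughout this section.

\subsection{Expansion around the instanton}
\label{sec:expansion}

Write $y=x-\phi_t$ and look for $g$ in the form
\begin{equation}
\label{eq:g}
g(t,x)=f(\phi_T)-\frac12\int_t^T|\theta_s|^2ds+\theta_t\cdot y+G(t,y).
\end{equation}
We introduce the convergent power series
\begin{gather*}
\beta_t(y)=b(\phi_t+y)-b(\phi_t),\qquad U_t(y)=\theta_t\cdot\big(\beta_t(y)-\nabla b(\phi_t)y\big),\\
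\bar f(y)=f(\phi_T+y)-f(\phi_T)-\theta_T\cdot y .
\end{gather*}
A direct computation using~\eqref{eq:instanton} gives
\begin{equation}
\label{eq:alphaG}
\alpha=\partial_tG+\HH_t(G),\qquad
\HH_t(G)=U_t+\beta_t\cdot\nabla G+\frac12|\nabla G|^2+\frac\eps2\Delta G,
\end{equation}
and $f-g(T,\cdot)=\bar f-G(T,\cdot)$.

A full Taylor polynomial of degree~$M$ has of the order of $d^M$ coefficients, so we keep only the monomials whose variables are close to each other. For a multi-index~$\mu$, let $\ell(\mu)$ be the least number of edges of a connected subgraph containing $\{i:\mu_i>0\}$, with $\ell(0)=0$. Let $\Pi_M$ be the projection on the monomials~$y^\mu$ such that $|\mu|\le M$ and $\ell(\mu)\le M$. We define $G=G^M$ by
\begin{equation}
\label{eq:hierarchy}
\partial_tG+\Pi_M\HH_t(G)=0,\qquad G(T,\cdot)=\Pi_M\bar f .
\end{equation}
We denote by~$g^M$ the corresponding function~\eqref{eq:g}, and set $Z^M_\eps=g^M(0,x_0)$.

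Equation~\eqref{eq:hierarchy} is a closed quadratic system of ordinary differential equations for the coefficients of~$G$. The number of coefficients is at most
\begin{equation}
\label{eq:size}
d\,4^{(p+1)M}.
\end{equation}
Indeed, a connected subgraph with at most~$M$ edges is traced by a walk of $2M$ steps, pauses being allowed. There are thus at most $d\,4^{pM}$ possible vertex sets. Each has at most $M+1$ vertices, and so carries at most $4^M$ monomials of degree at most~$M$.

If we set $\eps=0$ and drop the condition on~$\ell(\mu)$, the quadratic part of~\eqref{eq:hierarchy} is the Riccati equation of~\cite{FG}:
\begin{equation}
\label{eq:riccati}
\dot K_t+\nabla b^{\mathrm T}K_t+K_t\nabla b+K_t^2+\theta_t\cdot\nabla^2b=0,\qquad K_T=\nabla^2f(\phi_T),
\end{equation}
where the derivatives of~$b$ are taken at~$\phi_t$. Unlike the higher order equations suggested there, \eqref{eq:hierarchy} retains the Laplacian, which couples degree~$k$ to degree~$k+2$. The system is therefore not triangular. The next result shows that it is nevertheless stable up to orders proportional to~$1/\eps$, in any dimension.

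\begin{proposition}
\label{prop:local}
There are constants $\rho<1/L$, $M_0$, $c$ and~$C$ such that, for $M_0\le M\le\rho^2/\eps$, equation~\eqref{eq:hierarchy} has a unique solution on~$[0,T]$. For $g=g^M$ and the tube $O=\{(t,x):|x-\phi_t|_\infty<\rho/2\}$, it holds
\begin{equation}
\label{eq:residual}
\sup_{(t,x)\in O}|\alpha(t,x)|+\sup_{x:\,(T,x)\in O}|f(x)-g^M(T,x)|\le Cd\,e^{-cM},
\qquad
\PP(\tau>T)\ge\exp\big(-Cd\,e^{-c/\eps}\big).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:local}. From now on, $\widetilde X$, $\tau$ and~$Y_0$ refer to this choice of $g$ and~$O$.

\subsection{Paths far from the instanton}
\label{sec:defects}

By~\eqref{eq:girsanov}, the estimator~$Y_0$ misses the paths that leave the tube. To recover them, we write every noise path as $h+v+a$. Here $v$ is small in each coordinate, and the \emph{defect}~$a$ belongs to a countable grid in~$H$. The tilted process will sample~$v$, and $a$ will be drawn independently.

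Let $(e_m)_{m\ge1}$ be the Schauder basis on~$[0,T]$, that is, the primitives of the orthonormal Haar functions in their usual order. For $2^j<m\le2^{j+1}$, these are tent functions of height $\sqrt T\,2^{-j/2-1}$ with disjoint open supports. Each coordinate of a continuous path starting from~$0$ has a uniformly convergent expansion $w_i=\sum_mw_i^me_m$. We set
\[
\|w_i\|_*=\sup_{m\ge1}m^{-1/4}|w_i^m|,\qquad\|w\|_*=\max_i\|w_i\|_* .
\]
Summing over dyadic levels gives $\|w_i\|_\infty\le C\|w_i\|_*$, and clearly $\|a_i\|_*\le|a_i|_H$ for $a\in H$. Let $\Omega$ be the space of paths such that $m^{-1/4}w_i^m\to0$ for every~$i$. It contains~$H$. It also contains $\sqrt\eps B$ almost surely, since the coefficients of this path are independent centered Gaussians of variance~$\eps$.

By Assumption~\ref{as:analytic}, $|\beta_t(y)|_\infty\le2^pL|y|_\infty$ for $|y|_\infty<1/L$. Gronwall's lemma then provides a constant~$r$ such that
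\begin{equation}
\label{eq:r}
\|v\|_*\le r\quad\Longrightarrow\quad\sup_{t\le T}|\X(h+v)_t-\phi_t|_\infty\le\rho/4 .
\end{equation}
Given a large integer~$R$, we set $s=re^{-R/2}$. The grid~$\mathcal G$ is the set of $a\in H$ with finitely many nonzero coefficients, such that $a_i^m\in s\,m^{1/4}\mathbb Z$ for all $i$ and~$m$. The defect $\Gamma(w)\in\mathcal G$ of a path $w\in\Omega$ is defined in three steps.
\begin{enumerate}
\item Let $\Lambda_0=\{i:\|w_i\|_*>r\}$. If this set is empty, $\Gamma(w)=0$.
\item Otherwise, let $\Lambda_k=\{i:\dist(i,\Lambda_0)\le kR\}$ and $N_k=\sum_{i\in\Lambda_k}\min(\|w_i\|_*,r)^2$. Select the first $k\ge0$ such that $N_{k+1}\le(1+R^{-1/2})N_k$.
\item For $i\in\Lambda_k$, let $\Gamma(w)_i^m$ be $w_i^m$ rounded \emph{towards zero} to a multiple of~$s\,m^{1/4}$. For $i\notin\Lambda_k$, let $\Gamma(w)_i=0$.
\end{enumerate}
The second step enlarges the set of bad coordinates until its surroundings are negligible compared to its interior.

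For $a\in\mathcal G$, the product $\langle a,v\rangle=\sum_{i,m}a_i^mv_i^m$ is a finite sum for every continuous~$v$. The cost of adding the defect~$a$ to the path $h+v$ is
\[
\EE(a,v)=\frac12|a|_H^2+\langle a,h+v\rangle-F(h+v+a)+F(h+v).
\]
When $v\in H$, this equals $S(h+v+a)-S(h+v)$. Assumption~\ref{as:growth} bounds it from below for $v=0$. The next result, proved in Appendix~\ref{app:defects}, shows that half of this bound survives the fluctuations of all $d$ coordinates.

\begin{proposition}
\label{prop:defects}
If $R$ is a sufficiently large constant, then for every $w\in\Omega$ the paths $a=\Gamma(w)$ and $v=w-a$ satisfy
\[
\|v\|_*\le r,\qquad\EE(a,v)\ge\frac\kappa2|a|_H^2 .
\]
\end{proposition}

We fix such an~$R$. The estimator is obtained as follows. Run the tilted process, and return $Y=0$ if $\tau\le T$. Otherwise, set
\[
\widetilde v_t=\sqrt\eps B_t+\int_0^t\nabla G^M(u,\widetilde X_u-\phi_u)\,du,
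\]
so that $\widetilde X=\X(h+\widetilde v)$. Independently, draw $a\in\mathcal G$ with probability $\Xi^{-1}\exp(-\kappa|a|_H^2/2\eps)$, where $\Xi$ is the normalizing factor. This amounts to drawing independent discrete Gaussian coefficients. Return
\begin{equation}
\label{eq:Y}
Y=\Xi\,Y_0\,\one_{\{\Gamma(\widetilde v+a)=a\}}\exp\left(\frac1\eps\Big[\frac\kappa2|a|_H^2-\EE(a,\widetilde v)\Big]\right),
\qquad\widehat X=\X(h+\widetilde v+a).
\end{equation}
We will see that $\log\Xi\le Cd\,e^{-c/\eps}$. When this quantity is small, almost all samples have $a=0$, and $Y$ is then essentially the usual Girsanov estimator. A nonzero defect requires one more integration of the dynamics.

\subsection{Variance and free energy}
\label{sec:results}

We can now state the main result. It is proved in Appendix~\ref{app:main}, together with its corollaries.

\begin{theorem}
\label{th:main}
Let Assumptions~\ref{as:local}--\ref{as:analytic} hold. There are constants $\rho$, $M_0$, $c$ and~$C$, depending only on $p$, $L$, $\kappa$ and~$T$, such that the following holds whenever $M_0\le M\le\rho^2/\eps$, with
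\[
\delta=C\,\frac d\eps\,e^{-cM}.
\]
\begin{enumerate}
\item[(i)] The estimator is unbiased: $\E[Y\Psi(\widehat X)]=\E[e^{f(X_T)/\eps}\Psi(X)]$ for every measurable $\Psi\ge0$. In particular, $\E[Y]=A_\eps$.
\item[(ii)] Almost surely, $0\le Y\le e^{Z_\eps^M/\eps+\delta}\le e^{2\delta}A_\eps$. Consequently,
\[
\frac{\Var(Y)}{A_\eps^2}\le e^{2\delta}-1 .
\]
\item[(iii)] The free energy satisfies $|Z_\eps-Z_\eps^M|\le Cd\,e^{-cM}$.
\end{enumerate}
\end{theorem}

Two choices of the order are of particular interest. The first is the largest one allowed, and the second is just large enough for a prescribed accuracy.

\begin{corollary}
\label{cor:orders}
Under Assumptions~\ref{as:local}--\ref{as:analytic}, there are constants $c$ and~$C$ with the following properties.
\begin{enumerate}
\item[(a)] If $\eps\le c$ and $M=\lfloor\rho^2/\eps\rfloor$, then in every dimension
\[
Y\le\exp\big(Cd\,e^{-c/\eps}\big)A_\eps,\qquad\frac1d\,|Z_\eps-Z^M_\eps|\le Ce^{-c/\eps}.
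\]
If moreover $d\le e^{c/2\eps}$, the relative variance is at most $Ce^{-c/2\eps}$.
\item[(b)] Let $\eta\in(0,1)$ and $\eps\log(2d/\eta)\le c$. There is an order $M\le C\log(2d/\eps\eta)$ for which $Y\le(1+\eta)A_\eps$, so that the relative variance is at most~$\eta$. The polynomial~$G^M$ then has at most $(2d/\eps\eta)^C$ coefficients.
\end{enumerate}
\end{corollary}

We also obtain the perturbative formula of~\cite{FG}, with a remainder that is uniform per coordinate.

\begin{corollary}
\label{cor:first}
Under Assumptions~\ref{as:local}--\ref{as:analytic}, equation~\eqref{eq:riccati} has a solution on~$[0,T]$. For $\eps\le c$ and every~$d$,
\[
\left|Z_\eps-Z^0-\frac\eps2\int_0^T\operatorname{Tr}K_t\,dt\right|\le Cd\,\eps^{3/2}|\log\eps|^{1/2}.
\]
\end{corollary}

\begin{remark}[Exact sampling]
Accept the path~$\widehat X$ with probability $Ye^{-Z^M_\eps/\eps-\delta}$. By Theorem~\ref{th:main}, an accepted path has exactly the law~$\PP^*$, and acceptance occurs with probability at least~$e^{-2\delta}$. This concerns the joint law of all $d$ trajectories.
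\end{remark}

\begin{remark}[Omitting the defects]
The proof shows that $e^{-2\delta}A_\eps\le\E[Y_0]\le A_\eps$ and $Y_0\le e^{2\delta}A_\eps$. The polynomial control alone, stopped at the boundary of the tube, thus gives bounded weights and a relative bias of at most~$2\delta$. Proposition~\ref{prop:defects} is still needed here, since it is what bounds the bias.
\end{remark}

\section{Applications}
\label{sec:applications}

Assumptions~\ref{as:local} and~\ref{as:analytic} can be read from the coefficients. We give two situations in which Assumption~\ref{as:growth} holds uniformly in~$d$, and then a lower bound. The proofs are in Appendix~\ref{app:applications}.

\subsection{Short time horizon}

Interactions of any strength are allowed if the horizon is below a threshold that does not depend on the dimension.

\begin{proposition}
\label{prop:short}
Let Assumption~\ref{as:local} hold, and let $h$ be a critical point of~$S$ along which Assumption~\ref{as:analytic} holds. There is $T_0>0$, depending only on $p$ and~$L$, such that Assumption~\ref{as:growth} holds with $\kappa=1/4$ if $T\le T_0$.
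\end{proposition}

\subsection{Coupled double wells}

For an arbitrary horizon, consider copies of a one dimensional system with diffusive coupling:
\begin{equation}
\label{eq:lattice}
b_i(x)=b_*(x_i)+J\sum_{j\in\Ball(i,1)}(x_j-x_i),\qquad f_i(x)=f_*(x_i),\qquad x_0=(x_*,\dots,x_*).
\end{equation}

\begin{proposition}
\label{prop:lattice}
Let $b_*$ and $f_*$ be real analytic on~$\R$, with $b_*'$ bounded above and $f_*'$ bounded. Suppose that the one dimensional action associated with $(b_*,f_*,x_*,T)$ has a unique global minimizer, and that it is nondegenerate. Then there are $J_0,L,\kappa>0$, depending only on these data and on~$p$, such that \eqref{eq:lattice} satisfies Assumptions~\ref{as:local}--\ref{as:analytic} for $|J|\le J_0$, on every connected graph with $|\Ball(i,n)|\le(1+n)^p$.

The hypothesis holds for $b_*(x)=x-x^3$, $f_*(x)=x$, $x_*=-1$ and every $T\ge4$.
\end{proposition}

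The last case is a lattice Allen--Cahn equation, in which every coordinate crosses the barrier along the instanton. For $d=1$, it includes the double well simulated in~\cite{FG} with $T=4$ and $T=8$. The constants depend on~$T$, so the result does not conflict with the loss of performance observed there at moderate~$\eps$ for the longer horizon.

\subsection{A lower bound for polynomial controls}
\label{sec:lower}

The degree has to grow with the dimension even when the coordinates are independent. Take
\begin{equation}
\label{eq:product}
b=0,\qquad x_0=0,\qquad T=1,\qquad f_i(x)=-\tfrac12\log(1+x_i^2).
\end{equation}
Since $f\le f(0)$, our assumptions hold on a path graph with $h=0$, $\kappa=1/2$ and $p=L=2$.

\begin{proposition}
\label{prop:lower}
Consider~\eqref{eq:product} and let $1\le M\le1/\eps$. Let $u(t,x)$ be any control whose components are polynomials of degree at most~$M$ in~$x$, with bounded measurable coefficients, and suppose that the controlled process does not explode. The associated Girsanov estimator~$Y^u$, without stopping or defects, satisfies
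\[
\frac{\Var(Y^u)}{A_\eps^2}\ge\exp\big(d\,(cM\eps)^{2M+3}\big)-1,
\]
where $c>0$ is an absolute constant.
\end{proposition}

For such estimators, a bounded relative variance thus forces $d$ to be at most a power of~$1/\eps$ if the degree is fixed, and at most~$e^{C/\eps}$ if the degree is at most~$1/\eps$. This holds however the coefficients are chosen. The second range has the same form as that of Corollary~\ref{cor:orders}.

\section{Discussion}
\label{sec:discussion}

For locally interacting systems satisfying Assumptions~\ref{as:local}--\ref{as:analytic}, the instanton contains enough information to build a nearly optimal importance sampler. The temperature only has to be small compared to $1/\log(2d)$. Two facts make this possible. The truncated HJB equation obeys the same estimates in every dimension, when these are expressed per coordinate. And a path far from the instanton can be brought back into the tube by removing a defect, whose cost compensates for its small sampling probability.

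The result has several limitations. The instanton is an input, and we do not address the cost of finding it or of certifying~$\kappa$. As in~\cite{FG}, we work in continuous time. The bound~\eqref{eq:size} counts the coefficients of the control, and the error due to time discretization is not analyzed. The constants given by the proof are far from optimal and deteriorate with~$T$, so the practical range of the method remains to be tested. Competing dominant instantons, degenerate instantons and mean field interactions in growing dimension are not covered.

The main open question is what happens at a fixed temperature when $d\to\infty$. The free energy per coordinate is still approximated with an exponentially small error, but our variance bound grows like $\exp(Cd\,e^{-c/\eps})$. Defects then occur with a positive density, and they would have to be sampled accurately, whereas here it was enough to dominate them.

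\appendix
\section*{Appendix}

We often use that $\sup_i\sum_je^{-\lambda\dist(i,j)}$ is bounded in terms of $p$ and $\lambda>0$. By Schur's test, the matrix $(e^{-\lambda\dist(i,j)})_{ij}$ then has a bounded Euclidean operator norm. We write $\Adj_{ij}=\one_{\{\dist(i,j)\le1\}}$. Inequalities between vectors are understood componentwise.

\section{Dependence on the noise}

\begin{lemma}
\label{lem:first}
Under Assumption~\ref{as:local}, $\X(w)$ is defined on $[0,T]$ for every continuous~$w$, and $F$ is $C^1$ for the uniform norm. Its derivative is
\begin{equation}
\label{eq:DF}
DF(w)v=\vartheta(T)\cdot v_T-\int_0^T\dot\vartheta\cdot v\,dt,
\qquad
\dot\vartheta=-\nabla b(\X(w))^{\mathrm T}\vartheta,\quad\vartheta(T)=\nabla f(\X(w)_T).
\end{equation}
Moreover, $\|\vartheta_j\|_\infty+\int_0^T|\dot\vartheta_j|\,dt\le C$ for all~$j$ and~$w$. In particular $F$ is Lipschitz, and $A_\eps<\infty$.
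\end{lemma}

\begin{proof}
We have $(x-x')\cdot(b(x)-b(x'))\le2^pL|x-x'|^2$. The path $z=\X(w)-w$ solves $\dot z=b(z+w)$, so that $z\cdot\dot z\le2^pL|z|^2+|z||b(w)|$, and there is no explosion. Differentiability follows from the $C^1$ dependence of this equation on~$w$. The variation~$\zeta$ of~$z$ in the direction~$v$ solves $\dot\zeta=\nabla b\,(\zeta+v)$ with $\zeta_0=0$. Hence $\frac d{dt}(\vartheta\cdot\zeta)=-\dot\vartheta\cdot v$, which gives~\eqref{eq:DF}.

Next, $|\vartheta_j(T)|\le2^pL$ and, almost everywhere,
\[
-\frac d{dt}|\vartheta_j|+(L-\partial_jb_j)|\vartheta_j|\le L\sum_{i\in\Ball(j,1)}|\vartheta_i| .
\]
The second term on the left is nonnegative, so Gronwall's lemma bounds $\max_j\|\vartheta_j\|_\infty$. Integrating the same inequality then bounds $\int_0^T(L-\partial_jb_j)|\vartheta_j|\,dt$, and hence $\int_0^T|\dot\vartheta_j|\,dt$.
\end{proof}

For $v\in H$, formula~\eqref{eq:DF} reads $DF(w)v=\int_0^T\vartheta\cdot\dot v\,dt$. At a critical point~$h$ of~$S$ we thus have $\dot h=\vartheta$. This gives~\eqref{eq:instanton} and $|\theta_t|_\infty\le C$.

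\begin{lemma}
\label{lem:cross}
Let Assumptions~\ref{as:local} and~\ref{as:analytic} hold. Let $w$ be such that $|\X(w)_t-\phi_t|_\infty\le1/(4L)$ for all~$t$. For every $a\in H$ and every continuous~$v$ starting from~$0$,
\[
\big|\big(DF(w+a)-DF(w)\big)v\big|\le C\sqrt T\sum_{i,j}e^{-\dist(i,j)}\,|a_i|_H\,\|v_j\|_\infty ,
\]
where $C$ depends only on $p$, $L$ and an upper bound for~$T$.
\end{lemma}

\begin{proof}
Let $x=\X(w+a)$ and $x'=\X(w)$. Their difference is absolutely continuous, and Assumption~\ref{as:local} gives
\[
\frac d{dt}|x_i-x_i'|\le L\sum_{j\in\Ball(i,1)}|x_j-x_j'|+|\dot a_i| .
\]
Thus the vector $\xi=(\|x_i-x_i'\|_\infty)_i$ satisfies $\xi\le\sqrt T\,e^{LT\Adj}(|a_i|_H)_i$.

Let $\vartheta$ and $\vartheta'$ be the two adjoint paths, and set
\[
n_j(t)=|\vartheta_j(T)-\vartheta_j'(T)|+\int_t^T|\dot\vartheta_j-\dot\vartheta_j'|\,du ,
\]
which dominates $|\vartheta_j(t)-\vartheta'_j(t)|$. We claim that
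\begin{equation}
\label{eq:nj}
n_j(t)\le C(\Adj^2\xi)_j+C\int_t^T(\Adj n(u))_j\,du .
\end{equation}
If $(\Adj^2\xi)_j>1/(4L)$, this follows from the bound $n_j\le C$ of Lemma~\ref{lem:first}. Otherwise, the coordinates of $x$ and~$x'$ in $\Ball(j,2)$ stay within $1/(2L)$ of those of~$\phi$. The coefficients $\partial_jb_i$ of the equation for~$\vartheta_j$, and its terminal value~$\partial_jf$, involve only these coordinates. By Assumption~\ref{as:analytic} and Cauchy's inequalities, they are bounded and Lipschitz in this region. Subtracting the equations for $\vartheta_j$ and~$\vartheta_j'$ gives~\eqref{eq:nj}.

Gronwall's lemma now yields $n(0)\le C\sqrt T\,\Adj^2e^{C\Adj}(|a_i|_H)_i$. Since $(\Adj^k)_{ij}\le(2^pe)^ke^{-\dist(i,j)}$, the entries of $\Adj^2e^{C\Adj}$ are at most $Ce^{-\dist(i,j)}$. Finally, by~\eqref{eq:DF}, the quantity to be estimated is at most $\sum_jn_j(0)\|v_j\|_\infty$.
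\end{proof}

\section{Proof of Proposition~\ref{prop:local}}
\label{app:local}

\subsection{The Riccati matrix}

\begin{lemma}
\label{lem:riccati}
Equation~\eqref{eq:riccati} has a symmetric solution on~$[0,T]$. There are constants $\gamma\le1/3$ and~$C$ such that $|(K_t)_{ij}|\le Ce^{-3\gamma\dist(i,j)}$.
\end{lemma}

\begin{proof}
Set $Q_t=\sum_i\theta_{t,i}\nabla^2b_i(\phi_t)$. The matrices $\nabla b(\phi_t)$, $Q_t$ and $K_T=\nabla^2f(\phi_T)$ have bounded entries, which vanish when $\dist(i,j)>2$. Their Euclidean operator norms are therefore bounded.

For $t\in[0,T]$, $y\in\R^d$ and $u\in L^2(t,T)$, let $\dot\zeta=\nabla b(\phi)\zeta+u$ with $\zeta_t=y$, and define
\[
I_t(y,u)=\int_t^T\big(|u|^2-\zeta\cdot Q\zeta\big)-\zeta_T\cdot K_T\zeta_T .
\]
The number $I_t(0,u)$ is the second variation of~$S$ at~$h$ in the direction~$a$ with $\dot a=u\one_{[t,T]}$. Assumption~\ref{as:growth} gives $I_t(0,u)\ge2\kappa\|u\|_{L^2}^2$. It follows that
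\[
I_t(y,u)\ge2\kappa\|u\|_{L^2}^2-C|y|\,\|u\|_{L^2}-C|y|^2\ge-C|y|^2,\qquad I_t(y,0)\le C|y|^2 .
\]
If $K$ exists on $[t,T]$, differentiating $\zeta\cdot K\zeta$ shows that
\[
I_t(y,u)=\int_t^T|u-K\zeta|^2-y\cdot K_ty .
\]
Hence $-y\cdot K_ty=\min_uI_t(y,u)$, and the operator norm of the symmetric matrix~$K_t$ is at most~$C$. The solution thus extends to~$[0,T]$.

Now fix a vertex~$i$ and $\lambda\in(0,1]$. For a matrix~$P$, set $P^\lambda_{jk}=e^{\lambda\dist(i,j)}P_{jk}\,e^{-\lambda\dist(i,k)}$. This conjugation respects products. So $K^\lambda$ solves~\eqref{eq:riccati} with $\nabla b$, $\nabla b^{\mathrm T}$, $Q$ and~$K_T$ replaced by their conjugates, which differ from the original matrices by at most~$C\lambda$ in operator norm. As long as $\|K^\lambda-K\|\le1$, Gronwall's lemma gives $\|K^\lambda-K\|\le C\lambda$. For a small constant $\lambda=3\gamma$, this bound therefore holds on all of~$[0,T]$. We conclude by noting that $K^\lambda_{ji}=e^{\lambda\dist(i,j)}K_{ji}$.
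\end{proof}

\subsection{A norm on power series}

Let $P=\sum_\mu p_\mu y^\mu$ be a power series, with homogeneous components~$P_k$. We set
\[
[P_k]=\max_i\sum_{|\mu|=k}\mu_i\,|p_\mu|\,e^{\gamma\ell(\mu)},\qquad
[P]_\rho=\sum_{k\ge1}[P_k]\,\rho^{k-1},\qquad
[P]'_\rho=\sum_{k\ge1}k\,[P_k]\,\rho^{k-1}.
\]
These seminorms ignore the constant term, and $\Pi_M$ does not increase them. We have
\begin{equation}
\label{eq:pointwise}
|\nabla P(y)|_\infty\le[P]_\rho\quad\text{if }|y|_\infty\le\rho,
\qquad
|(P-\Pi_MP)(y)|\le d\,\rho\,e^{-\gamma M}[P]_\rho\quad\text{if }|y|_\infty\le\rho/2 .
\end{equation}
The first bound is immediate. For the second, note that $\gamma\le\log2$, so that every discarded monomial satisfies $|y^\mu|\le e^{-\gamma M}e^{\gamma\ell(\mu)}\rho^{|\mu|}$. It remains to use $1\le\sum_i\mu_i$.

Let $\beta_l$, $U_l$ and $\bar f_l$ be the components of degree~$l$ of $\beta_t$, $U_t$ and~$\bar f$, the time being omitted.

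\begin{lemma}
\label{lem:algebra}
There is a constant $C_1\ge L$ such that, for homogeneous polynomials $P_k$ and~$\widetilde P_l$ of degrees $k,l\ge1$,
\begin{gather*}
[\nabla P_k\cdot\nabla\widetilde P_l]\le(k+l-2)[P_k][\widetilde P_l],\qquad[\Delta P_k]\le k^2[P_k],\\
[\beta_l\cdot\nabla P_k]\le k\,C_1^l\,[P_k],\qquad[U_l]+[\bar f_l]\le C_1^l .
\end{gather*}
\end{lemma}

\begin{proof}
Let $1_j$ be the multi-index of the monomial~$y_j$. Then
\[
\nabla P_k\cdot\nabla\widetilde P_l=\sum_{j,\mu,\nu}\mu_j\nu_j\,p_\mu\widetilde p_\nu\,y^{(\mu-1_j)+(\nu-1_j)} .
\]
In a nonzero term, both supports contain~$j$, so $\ell(\mu+\nu-2\cdot1_j)\le\ell(\mu)+\ell(\nu)$. The exponent of~$y_i$ is $(\mu-1_j)_i+(\nu-1_j)_i$. To bound the contribution of the first summand, we sum over~$\nu$, which gives at most~$[\widetilde P_l]$. We then use
\[
\sum_j\mu_j(\mu-1_j)_i=(k-1)\mu_i
\]
and obtain $(k-1)[P_k][\widetilde P_l]$. The second summand is symmetric. The bound on the Laplacian follows from $\sum_j\mu_j(\mu_j-1)\le k^2$, since lowering~$\mu$ increases neither $\mu_i$ nor~$\ell(\mu)$.

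The $j$-th component of~$\beta_t$ depends on at most $2^p$ variables, and is bounded by~$2^p$ on the polydisc of radius~$1/L$. By Cauchy's inequalities, the moduli of its coefficients of degree~$l$ sum to at most $\sigma_l=2^p(2^pL)^l$. The same holds for~$f_j$. If $y^\nu$ is one of these monomials, then $\ell(\nu)\le l$, and $\ell(\mu-1_j+\nu)\le\ell(\mu)+l$ whenever $\mu_j\ge1$. Moreover $\nu_i\le l$, and $\nu_i=0$ unless $j\in\Ball(i,1)$. Splitting the exponent of~$y_i$ as before, we get
\[
[\beta_l\cdot\nabla P_k]\le(k-1+2^pl)\,\sigma_le^{\gamma l}[P_k],\qquad
[U_l]+[\bar f_l]\le(|\theta_t|_\infty+1)\,2^pl\,\sigma_le^{\gamma l}.
\]
This proves the last two bounds.
\end{proof}

Summing over the degrees, we obtain for $\rho\le1/(2C_1)$ and $P$ of degree at most~$M$:
\begin{equation}
\label{eq:summed}
[\beta_t\cdot\nabla P]_\rho\le2C_1[P]'_\rho,\qquad
\big[\tfrac12|\nabla P|^2\big]_\rho\le\frac{[P]_\rho}{\rho}\,[P]'_\rho,\qquad
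[\Delta P]_\rho\le\frac M{\rho^2}\,[P]'_\rho .
\end{equation}
The last inequality explains the restriction on the order. When $\eps M\le\rho^2$, the term $\eps\Delta$ loses no more than a first order operator. Such a loss can be compensated by letting the radius vary in time, as in the proof of the Cauchy--Kovalevskaya theorem.

\subsection{Stability of the truncated equation}

Let $q(t,y)=\frac12y\cdot K_ty$ and $\widetilde q=\Pi_Mq$. Since $\ell(1_i+1_j)=\dist(i,j)$, Lemma~\ref{lem:riccati} gives, for $M\ge2$,
\[
[\widetilde q]\le[q]\le C_2,\qquad[q-\widetilde q]\le C_2\,e^{-\gamma M}.
\]

\begin{lemma}
\label{lem:stability}
There are constants $\rho_1\le1/(2C_1)$, $M_1$ and~$C_3$ with the following property. If $M\ge M_1$, $0<\rho\le\rho_1$ and $\eps M\le\rho^2$, then \eqref{eq:hierarchy} has a unique solution on~$[0,T]$, and $\RR=G^M-\widetilde q$ satisfies
\[
\sup_{t\le T}\,[\RR(t)]_\rho\le C_3\,\rho\,(\rho+e^{-\gamma M}).
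\]
\end{lemma}

\begin{proof}
Equation~\eqref{eq:riccati} reads $-\partial_tq=U_2+\beta_1\cdot\nabla q+\frac12|\nabla q|^2$, with $q(T)=\bar f_2$. On the maximal interval of existence of~$G^M$, we thus have
\[
-\partial_t\RR=\Pi_M\Big(\Sigma+\beta_t\cdot\nabla\RR+\nabla\widetilde q\cdot\nabla\RR+\frac12|\nabla\RR|^2+\frac\eps2\Delta\RR\Big),
\qquad\RR(T)=\Pi_M(\bar f-\bar f_2),
\]
where
\[
\Sigma=\sum_{l\ge3}U_l+\sum_{l\ge2}\beta_l\cdot\nabla\widetilde q+\beta_1\cdot\nabla(\widetilde q-q)+\frac12\nabla(\widetilde q-q)\cdot\nabla(\widetilde q+q)+\frac\eps2\Delta\widetilde q .
\]
The two sums start at degree three, the next two terms are quadratic, and the last one is constant in~$y$. By Lemma~\ref{lem:algebra}, for every radius $\varrho\le1/(2C_1)$,
\[
[\Sigma]_\varrho\le C\varrho\,(\varrho+e^{-\gamma M}),\qquad[\RR(T)]_\varrho\le C\varrho^2,\qquad[\nabla\widetilde q\cdot\nabla\RR]_\varrho\le C_2[\RR]'_\varrho .
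\]

Set $\lambda=2C_1+C_2+2$ and $\varrho_t=\rho e^{\lambda t}$, and require $\rho_1e^{\lambda T}\le1/(2C_1)$. Let $n(t)=[\RR(t)]_{\varrho_t}$ and $n'(t)=[\RR(t)]'_{\varrho_t}$. The function~$n$ is locally Lipschitz. By~\eqref{eq:summed}, almost everywhere,
\[
-\frac{dn}{dt}\le-\lambda(n'-n)+C\varrho_t(\varrho_t+e^{-\gamma M})+\Big(2C_1+C_2+\frac n{\varrho_t}+\frac{\eps M}{2\varrho_t^2}\Big)n' .
\]
As long as $n\le\rho$, the last parenthesis is at most~$\lambda$, and the terms in~$n'$ can be dropped. This leaves
\[
-\frac{dn}{dt}\le\lambda n+C\rho\,(\rho+e^{-\gamma M}),\qquad n(T)\le C\rho^2 .
\]
Hence $n\le C_3\rho(\rho+e^{-\gamma M})$, with $C_3$ independent of $\rho$ and~$M$. Choose $\rho_1$ and $M_1\ge2$ such that $C_3(\rho_1+e^{-\gamma M_1})\le1/2$. By continuity, $n$ never reaches~$\rho$, so the bound holds on the whole interval of existence. It controls all the nonconstant coefficients. The constant coefficient does not enter~$\HH_t(G)$, so the solution extends to~$[0,T]$. Finally, $[\RR(t)]_\rho\le n(t)$.
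\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $C_4=2^pL+C_2$ and $\eta_0=e^{-C_4T}/(4+4T)$. Fix $\rho\le\rho_1$ and $M_0\ge M_1$ such that $C_3(\rho+e^{-\gamma M_0})\le\eta_0$. Lemma~\ref{lem:stability} gives the existence of~$G=G^M$, together with $[\RR]_\rho\le\eta_0\rho$.

In particular, $[G]_\rho\le C$ and $[G]'_\rho\le CM$. By~\eqref{eq:summed} and $\eps M\le\rho^2$, we get $[\HH_t(G)]_\rho\le CM$. Moreover, \eqref{eq:alphaG} and~\eqref{eq:hierarchy} show that
\[
\alpha=(1-\Pi_M)\HH_t(G),\qquad f-g^M(T,\cdot)=(1-\Pi_M)\bar f .
\]
By~\eqref{eq:pointwise}, both are bounded by $CdMe^{-\gamma M}$ in the tube. This proves the first part of~\eqref{eq:residual}.

Until it is stopped, the process $y_t=\widetilde X_t-\phi_t$ solves $dy=(\beta_t(y)+\nabla G(t,y))\,dt+\sqrt\eps\,dB$ with $y_0=0$. Its drift satisfies
\[
|\beta_t(y)+\nabla G(t,y)|_\infty\le C_4|y|_\infty+\eta_0\rho .
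\]
Suppose that $\|\sqrt\eps B_i\|_\infty\le\eta_0\rho$ for every~$i$. Gronwall's lemma then gives $|y_t|_\infty\le(1+T)e^{C_4T}\eta_0\rho=\rho/4$, so that $\tau>T$. These $d$ events are independent. Since $\eps\le1$, each has probability at least $\max(c,1-Ce^{-c/\eps})$, and hence at least $\exp(-Ce^{-c/\eps})$. This proves the second part.
\end{proof}

\section{Proof of Proposition~\ref{prop:defects}}
\label{app:defects}

If $\Lambda_0$ is empty, then $a=0$ and there is nothing to prove. Otherwise, let $k$ be the selected index, and write $\Lambda=\Lambda_k$ and $\eta=R^{-1/4}$. We take $R$ so large that
\[
\eta\le\tfrac12,\qquad(1+\eta^2)^R\ge(1+R^2)^p,\qquad e^{-R/2}(1+R^2)^{p/2}\le\eta .
\]
For $i\in\Lambda$, rounding gives $\|v_i\|_*\le s\le r$. For $i\notin\Lambda$, we have $\|v_i\|_*=\|w_i\|_*\le r$. This is the first claim. Since the rounding is towards zero, $a_i^mv_i^m\ge0$ for all $i$ and~$m$, so that
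\begin{equation}
\label{eq:sign}
\langle a,v\rangle\ge0 .
\end{equation}

\emph{Size of the defect.} We have $N_0=r^2|\Lambda_0|$ and $N_R\le r^2|\Lambda_R|\le(1+R^2)^pN_0$. If $k\ge R$, the definition of~$k$ would give $N_R>(1+\eta^2)^RN_0$, a contradiction. So $k<R$, and $r^2|\Lambda|\le(1+R^2)^pN_k$. This implies
\begin{equation}
\label{eq:volume}
s\sqrt{|\Lambda|}\le\eta\sqrt{N_k}.
\end{equation}
For $i\in\Lambda$, we have $\|w_i\|_*\le\|a_i\|_*+s\le|a_i|_H+s$. The triangle inequality in $\ell^2(\Lambda)$ and~\eqref{eq:volume} give $\sqrt{N_k}\le|a|_H+\eta\sqrt{N_k}$, and hence
\begin{equation}
\label{eq:Nk}
\sqrt{N_k}\le2|a|_H .
\end{equation}

\emph{Interaction with the fluctuations.} We decompose
\[
\EE(a,v)=\big(S(h+a)-S(h)\big)+\langle a,v\rangle-I,
\qquad
I=\int_0^1\big(DF(h+uv+a)-DF(h+uv)\big)v\,du .
\]
By~\eqref{eq:r} and $\rho<1/L$, Lemma~\ref{lem:cross} applies at each point $h+uv$. It gives
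\[
|I|\le C\sum_{i\in\Lambda}\sum_je^{-\dist(i,j)}\,|a_i|_H\,\|v_j\|_* .
\]
We split the sum over~$j$ into three parts.
\begin{itemize}
\item If $j\in\Lambda$, then $\|v_j\|_*\le s$. This part is at most $Cs\sum_{i\in\Lambda}|a_i|_H\le Cs\sqrt{|\Lambda|}\,|a|_H$.
\item If $j\notin\Lambda_{k+1}$, then $\dist(i,j)>R$, so that $e^{-\dist(i,j)}\|v_j\|_*\le s\,e^{-\dist(i,j)/2}$. This part obeys the same bound.
\item For $j\in\Lambda_{k+1}\setminus\Lambda$, the numbers $\|v_j\|_*^2$ add up to $N_{k+1}-N_k\le\eta^2N_k$. By Schur's test, this part is at most $C\eta\sqrt{N_k}\,|a|_H$.
\end{itemize}
With~\eqref{eq:volume} and~\eqref{eq:Nk}, we obtain $|I|\le C\eta|a|_H^2$, where $C$ does not depend on~$R$. Assumption~\ref{as:growth} and~\eqref{eq:sign} then give $\EE(a,v)\ge(\kappa-C\eta)|a|_H^2$. It suffices to take $R$ such that $C\eta\le\kappa/2$.\qed

\section{Proofs of Section~\ref{sec:results}}
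\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The Schauder basis is orthonormal in the Cameron--Martin space, so the sum defining~$\Xi$ factorizes. Since $\eps\le1$ and $s$ is a constant,
\begin{equation}
\label{eq:Xi}
\log\Xi=d\sum_{m\ge1}\log\Big(1+2\sum_{k\ge1}e^{-\kappa s^2k^2\sqrt m/2\eps}\Big)\le Cd\,e^{-c/\eps}.
\end{equation}

To prove~(i), let $v=\sqrt\eps B-h$, so that $X=\X(h+v)$. The events $\{\Gamma(v)=a\}$, for $a\in\mathcal G$, form a countable partition up to a null set. On each of them we apply the Cameron--Martin formula
\[
\E\big[\Theta(\sqrt\eps B)\big]=\E\Big[\Theta(\sqrt\eps B+a)\,e^{-(\langle a,\sqrt\eps B\rangle+|a|_H^2/2)/\eps}\Big].
\]
By the definition of~$\EE$, this gives
\[
\E\big[e^{f(X_T)/\eps}\Psi(X)\big]
=\sum_{a\in\mathcal G}\E\Big[e^{f(X_T)/\eps}\,e^{-\EE(a,v)/\eps}\,\Psi\big(\X(h+v+a)\big)\,;\ \Gamma(v+a)=a\Big].
\]
If $\Gamma(v+a)=a$, then $\|v\|_*\le r$ by Proposition~\ref{prop:defects}, and $X$ stays in the tube by~\eqref{eq:r}. Moreover, $v=X-x_0-\int_0^\cdot b(X_t)\,dt-h$ is a function of~$X$, and the same function of~$\widetilde X$ is~$\widetilde v$. By~\eqref{eq:girsanov}, the sum equals
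\[
\sum_{a\in\mathcal G}\E\Big[Y_0\,e^{-\EE(a,\widetilde v)/\eps}\,\Psi\big(\X(h+\widetilde v+a)\big)\,;\ \Gamma(\widetilde v+a)=a\Big]=\E\big[Y\Psi(\widehat X)\big].
\]

We turn to (ii) and~(iii). Since $M\le1/\eps$, the estimates~\eqref{eq:residual} and~\eqref{eq:Xi} allow us to choose the constants in~$\delta$ so that
\[
\log\Xi\le\frac\delta2,\qquad\PP(\tau>T)\ge e^{-\delta/2},\qquad
\Big|\log Y_0-\frac{Z_\eps^M}\eps\Big|\le\frac\delta2\quad\text{on }\{\tau>T\}.
\]
By Proposition~\ref{prop:defects}, the exponential in~\eqref{eq:Y} is at most~$1$ whenever the indicator is nonzero. Therefore
\[
Y\le\Xi\,Y_0\le e^{Z_\eps^M/\eps+\delta}.
\]
Taking expectations gives $A_\eps\le e^{Z^M_\eps/\eps+\delta}$. Conversely, \eqref{eq:girsanov} gives $A_\eps\ge\E[Y_0]\ge e^{Z^M_\eps/\eps-\delta}$. This proves~(iii) and the bound $Y\le e^{2\delta}A_\eps$. Finally, $\E[Y^2]\le e^{2\delta}A_\eps\E[Y]=e^{2\delta}A_\eps^2$.
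\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orders}]
In~(a), the factor $1/\eps$ in~$\delta$ is absorbed by decreasing~$c$. For~(b), take $M=\lceil C'\log(2d/\eps\eta)\rceil$, with a constant~$C'$ so large that $M\ge M_0$ and $e^{2\delta}\le1+\eta$ for all $\eps\le1$. If $\eps\log(2d/\eta)$ is below a small enough constant, then $\eps$ and $\eps\log(1/\eps)$ are small as well, so that $\eps M\le\rho^2$. The number of coefficients is bounded by~\eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
Take $M=\lceil C'|\log\eps|\rceil$, with $C'$ so large that $e^{-\gamma M}\le\eps$ and, by Theorem~\ref{th:main}, $|Z_\eps-Z_\eps^M|\le Cd\,\eps^2$ for small~$\eps$. We apply Lemma~\ref{lem:stability} with the smaller radius $\varrho=\sqrt{\eps M}$. It gives $[\RR_1]\le C\varrho^2$ and $[\RR_2]\le C\varrho$. The constant term of~\eqref{eq:hierarchy} reads
\[
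Z^M_\eps-Z^0=G^M(0,0)=\int_0^T\Big(\frac12|\nabla\RR_1|^2+\frac\eps2\operatorname{Tr}K_t+\frac\eps2\Delta\RR_2\Big)dt .
\]
Since $|\nabla\RR_1|^2\le d\,[\RR_1]^2$ and $|\Delta\RR_2|\le d\,[\RR_2]$, the total error is at most $Cd\,(\eps^2+\varrho^4+\eps\varrho)$.
\end{proof}

\section{Proofs of Section~\ref{sec:applications}}
\label{app:applications}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Let $T\le1$. Since $h$ is critical and $\|a_j\|_\infty\le\sqrt T|a_j|_H$, Lemma~\ref{lem:cross} and Schur's test give
\[
S(h+a)-S(h)=\frac12|a|_H^2-\int_0^1\big(DF(h+ua)-DF(h)\big)a\,du\ge\Big(\frac12-CT\Big)|a|_H^2,
\]
where $C$ depends only on $p$ and~$L$.
\end{proof}

\begin{lemma}
\label{lem:fixed}
Fix $d$ and let Assumption~\ref{as:local} hold. Then $S$ has a global minimizer~$h$. If $b$ and~$f$ are $C^2$ near the corresponding instanton, Assumption~\ref{as:growth} holds for some $\kappa>0$ if and only if $h$ is the only global minimizer and the second variation at~$h$ has a trivial kernel.
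\end{lemma}

\begin{proof}
By Lemma~\ref{lem:first}, $F$ is Lipschitz for the uniform norm, for which the embedding of~$H$ is compact. Hence $S(a)/|a|_H^2\to1/2$ at infinity, and every minimizing sequence has a subsequence converging weakly to a minimizer. Along this subsequence $F$ converges, so the norms converge and the convergence is strong.

The conditions are clearly necessary. Conversely, if the minimizer is unique, then $S-S(h)$ is bounded below by a positive number outside any ball centered at~$h$. The second variation is nonnegative, and equal to the identity minus a compact operator. If its kernel is trivial, it is coercive, which gives quadratic growth near~$h$. Together with the behavior at infinity, this proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
Let $S_*$ be the one dimensional action, $h_*$ its minimizer, $\phi_*$ the instanton, and $\kappa_*$ the constant given by Lemma~\ref{lem:fixed}. Set $h=(h_*,\dots,h_*)$. Then $\X(h)=(\phi_*,\dots,\phi_*)$ and $S(h)=d\,S_*(h_*)$. Assumptions~\ref{as:local} and~\ref{as:analytic} hold for $|J|\le1$ and $L$ large enough, because $\phi_*$ has a compact range.

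For $a\in H$, let $x=\X(h+a)$ and $z_i=\sum_{j\in\Ball(i,1)}(x_j-x_i)$. Define $\widetilde a\in H$ by $\dot{\widetilde a}=\dot a+Jz$. Then $x_i$ is the one dimensional path driven by $h_*+\widetilde a_i$. Since $b_*'$ is bounded above, $\|x_i-\phi_*\|_\infty\le C|\widetilde a_i|_H$, and therefore $\|z\|_{L^2}\le C|\widetilde a|_H$. Using $\sum_iz_i=0$, we find
\[
S(h+a)=\sum_iS_*(h_*+\widetilde a_i)-J\int_0^T\dot{\widetilde a}\cdot z\,dt+\frac{J^2}2\|z\|_{L^2}^2
\ge S(h)+(\kappa_*-C|J|)\,|\widetilde a|_H^2 .
\]
As $|a|_H\le(1+C|J|)|\widetilde a|_H$, Assumption~\ref{as:growth} holds for small~$|J|$.

Consider now the double well in dimension one, and a solution of~\eqref{eq:instanton} with endpoint $\phi_T=y$. The momentum solves a linear equation with $\theta_T=1$, so it is positive. The quantity $\dot\phi^2-b_*(\phi)^2=\theta^2+2b_*(\phi)\theta$ is conserved. It equals $1+2b_*(y)$ at time~$T$, and $\theta_0^2>0$ at time~$0$. Thus $\dot\phi$ never vanishes, and it is positive because $\dot\phi_0=\theta_0$. Hence
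\begin{equation}
\label{eq:time}
T=\mathcal T(y):=\int_{-1}^y\frac{dx}{\sqrt{b_*(x)^2+1+2b_*(y)}} .
\end{equation}
If $y\le1/\sqrt3$, then $1+2b_*(y)\ge1-4/(3\sqrt3)>0.23$, and $\mathcal T(y)<1.58/\sqrt{0.23}<4$. For $T\ge4$, the endpoint therefore lies in the interval $\{y>1/\sqrt3:\ 1+2b_*(y)>0\}$. On this interval $b_*'<0$, so that $\mathcal T'>0$. The endpoint is thus unique, and it determines the solution by backward integration. In particular, the minimizer is unique.

Finally, let $\chi(y)$ be the position at time~$0$ obtained by integrating the differential equations in~\eqref{eq:instanton} backwards from $(\phi_T,\theta_T)=(y,1)$. A nonzero element of the kernel of the second variation gives a nonzero solution of the linearized equations with $\delta\phi_0=0$ and $\delta\theta_T=0$. This would force $\chi'(y)=0$ at the endpoint of the instanton. Near this endpoint, \eqref{eq:time} holds with $\chi(y)$ as the lower limit of integration. Differentiating gives $\chi'(y)=\theta_0\mathcal T'(y)>0$, so the kernel is trivial.
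\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In this proof, all constants are absolute. Let $f_*(x)=-\frac12\log(1+x^2)$, and set
\[
\psi(t,x)=\E\big[e^{f_*(x+\sqrt\eps B_{1-t})/\eps}\big],\qquad\omega=\eps\,\partial_x\log\psi,
\]
where $B$ is here one dimensional. Under~$\PP^*$, the coordinates are independent diffusions with drift~$\omega$. Differentiating under the expectation shows that $\omega(t,x)$ is the $\PP^*$-expectation of $f_*'$ at time~$1$, given position~$x$ at time~$t$. Thus $|\omega|\le1/2$, and It\^o's formula gives
\begin{equation}
\label{eq:omega}
|\omega(t,x)-f_*'(x)|\le C(1-t).
\end{equation}
Let $\mathbb Q$ be the law of the controlled process, so that $Y^u/A_\eps=d\PP^*/d\mathbb Q$. By Jensen's inequality and Girsanov's formula,
\begin{equation}
\label{eq:KL}
\log\frac{\E[(Y^u)^2]}{A_\eps^2}\ge\E^*\Big[\log\frac{d\PP^*}{d\mathbb Q}\Big]
=\frac1{2\eps}\sum_i\int_0^1\E^*\big|u_i(t,X_t)-\omega(t,X_{t,i})\big|^2dt .
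\end{equation}

Set $\sigma=\sqrt{M\eps}\le1$. We have $\psi\le1$. Since $f_*(x)\ge-x^2/2$, Jensen's inequality also gives $\psi(t,x)\ge e^{-x^2/2\eps-(1-t)/2}$. For $t\ge1/2$ and $|x|\le\sigma$, the density of $X_{t,i}$ under~$\PP^*$ therefore satisfies
\begin{equation}
\label{eq:density}
\frac{e^{-x^2/2\eps t}}{\sqrt{2\pi\eps t}}\,\frac{\psi(t,x)}{\psi(0,0)}\ge\frac{e^{-3M}}\sigma .
\end{equation}

Conditionally on the other coordinates, $u_i$ is a polynomial~$P$ of degree at most~$M$ in~$X_{t,i}$. The polynomial
\[
P^\sharp(z)=(1+\sigma^2z^2)\big(P(\sigma z)-f_*'(\sigma z)\big)=(1+\sigma^2z^2)P(\sigma z)+\sigma z
\]
has degree at most $M+2$, and has modulus~$1$ at $z=\mathrm i/\sigma$. The $k$-th Legendre polynomial is bounded by $(3|z|)^k$ for $|z|\ge1$. Expanding $P^\sharp$ in this basis gives $1\le(C/\sigma)^{M+2}\|P^\sharp\|_{L^2(-1,1)}$. Consequently,
\[
\|P(\sigma\,\cdot)-f_*'(\sigma\,\cdot)\|_{L^2(-1,1)}\ge\xi:=(c\sigma)^{M+2}.
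\]
By~\eqref{eq:omega}, the same norm with $\omega(t,\cdot)$ in place of~$f_*'$ is at least $\xi/2$ when $1-t\le c\xi$. Together with~\eqref{eq:density}, this shows that the right-hand side of~\eqref{eq:KL} is at least $c\,d\,e^{-3M}\xi^3$. Since $M\eps\le1$ and $3(M+2)/2\le2M+3$, this is at least $d\,(cM\eps)^{2M+3}$.
\end{proof}

\end{document}
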